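# Two exact queries for the hidden shift of a random Boolean function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the Boolean hidden shift problem for a uniformly random function on $N=2^n$ points can be solved with any given number of quantum queries. Childs, Kothari, Ozols, and Roetteler gave a two-query algorithm with expected error $O(1/N)$ and asked whether one query is enough. We show that two adaptive queries find the shift *with certainty* for all but an $\exp(-\Theta(N^{2/3}))$ fraction of functions, and that the optimal expected error of two queries is also $\exp(-\Theta(N^{2/3}))$. With three or more queries both quantities are $\exp(-\Theta(N))$. One query is not enough: its optimal success probability tends to $2/\pi$. The algorithms come from a duality argument and an uncertainty principle for the oracle in the Fourier basis.

## 1 Introduction

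Hidden shift problems are close relatives of the hidden subgroup problem, and they are a standard test of what Fourier methods can do on a quantum computer [7]. We consider the version in which the function is Boolean and known in advance. Throughout, $G:=\mathbb Z_2^n$ and $N:=2^n$.

**Problem ($\mathrm{BHSP}_f$).** The truth table of $f\colon G\to\mathbb Z_2$ is known. Using queries to $f_s(x):=f(x+s)$, find the unknown $s\in G$.

Only queries are counted. Our algorithms use the phase oracle $O_{f_s}\colon|x\rangle\mapsto(-1)^{f(x+s)}|x\rangle$. Our lower bounds allow its controlled version and arbitrary workspace. An algorithm is *exact* if it outputs $s$ with probability one for every $s$.

Rötteler [16] showed that one query solves the problem exactly when $f$ is *bent*, meaning that all its Fourier coefficients have the same magnitude. Childs, Kothari, Ozols, and Roetteler [5] proved the converse for $n\ge2$. They also studied uniformly random $f$, using the pretty good measurement (PGM) after parallel queries:

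- With one query, their expected success probability is at least $2/\pi-o(1)$. They asked whether another one-query algorithm could make it tend to $1$.
- With two queries, their expected error is $O(1/N)$.

The order $1/N$ is correct for their algorithm, which is exact only for bent functions (see the end of Appendix A). A smaller error therefore requires a different algorithm.

Other algorithms for the problem use Simon-type sampling [10], quantum rejection sampling [15], or general oracle identification [11]. Adonsou et al. [1] give constant-query algorithms for complex-valued functions, with success probability depending on how close the function is to bent. Xu et al. [18, Lemma 2.3] recently showed how one *additional* query can make nearly orthogonal states exactly orthogonal. Appending such a correction to the algorithm of [5] uses three queries. To our knowledge, the two bounds above were still the best known for one and two queries.

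Let $\mathrm{err}_t(f)$ be the infimum, over $t$-query algorithms for $\mathrm{BHSP}_f$, of the error probability on the worst shift. Let $\overline{\mathrm{err}}_t$ be its average over all $f$. Let $\mathrm{exc}_t$ be the fraction of functions that have no exact $t$-query algorithm. Clearly $\overline{\mathrm{err}}_t\le\mathrm{exc}_t$.

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ such that the following hold, with (b) and (c) for all sufficiently large $n$.*

*(a) For uniformly random $f$, $\mathrm{err}_1(f)\to1-2/\pi$ in probability and in mean.*

*(b)* $\exp(-C_0N^{2/3})\le\overline{\mathrm{err}}_2\le\mathrm{exc}_2\le\exp(-c_0N^{2/3})$.

*(c) For every $t\ge3$,* $\;2^{-N/2-1}\le\overline{\mathrm{err}}_t\le\mathrm{exc}_t\le\exp(-c_0N)$.

Part (b) makes the two-query error doubly exponentially small in $n$, with the best possible power of $N$ in the exponent. Part (a) answers the question of [5] negatively. Since $2/\pi<2/3$, the exact query complexity and the query complexity with error $1/3$ both equal $2$ for almost every $f$.

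Section 2 fixes notation. Section 3 reduces the construction of exact algorithms to an inequality between diagonal matrices. Section 4 treats each number of queries, and Section 5 lists open questions. Appendix A contains the basic estimates for random functions. Appendices B and C prove the upper and lower bounds in part (b).

## 2 Fourier analysis

For $h\in\mathbb R^G$, write $\langle h\rangle:=\frac1N\sum_xh(x)$. We use both normalized and unnormalized norms:
$$\|h\|_p:=\langle|h|^p\rangle^{1/p},\qquad |h|_p:=\Big(\sum_x|h(x)|^p\Big)^{1/p},\qquad\|h\|_\infty:=\max_x|h(x)|.$$
Products, powers, and inequalities of vectors are entrywise. The diagonal matrix with diagonal $h$ is $[h]$. The standard basis vectors are $e_x$, the all-ones vector is $1$, and the indicator of $Y\subseteq G$ is $1_Y$. The *distance* between two Boolean functions is the fraction of inputs on which they differ.

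Let $H_{xy}:=(-1)^{x\cdot y}/\sqrt N$. To $f$ we associate
$$\chi:=(-1)^f,\qquad g:=H\chi,\qquad m:=g^2.$$
Then $\langle m\rangle=1$, and $f$ is bent exactly when $m=1$. We also use two matrices:
$$U:=H[\chi]H,\qquad U_{xy}=\frac{g(x+y)}{\sqrt N},\qquad P_{xy}:=U_{xy}^2=\frac{m(x+y)}N.$$
The following properties are immediate.

1. $U$ is real and symmetric, and $U^2=I$.
2. $HO_{f_s}H=Z_sUZ_s$, where $Z_s|w\rangle:=(-1)^{s\cdot w}|w\rangle$.
3. $P$ is symmetric and doubly stochastic, and $\operatorname{diag}(U[h]U)=Ph$.
4. $(P^2)_{xy}=(Pm)(x+y)/N$.

We need three standard inequalities.

**Fact.** *Let $\chi$ be uniform on $\{\pm1\}^G$ and let $\tau>0$.*

- *(Talagrand; see [17, Theorem 2.1.13].) If $\Phi\colon\mathbb R^G\to\mathbb R$ is convex and $\Lambda$-Lipschitz for $|\cdot|_2$, then $\Pr(|\Phi-\mathbb E\Phi|\ge\tau)\le Ce^{-c\tau^2/\Lambda^2}$, where $c,C>0$ are absolute.*
- *(Bounded differences [13].) If changing one sign changes $\Phi$ by at most $1$, then each of the events $\Phi\ge\mathbb E\Phi+\tau$ and $\Phi\le\mathbb E\Phi-\tau$ has probability at most $e^{-2\tau^2/N}$.*
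- *(Bonami; see [14, Section 9.1].) A real polynomial $X$ of degree at most $4$ in $\chi$ satisfies $\mathbb EX^4\le9^4(\mathbb EX^2)^2$.*

## 3 The profile approach

We follow an algorithm by recording how its state is distributed over frequencies in $s$. This viewpoint goes back to the invariant algorithms for ordered search of Farhi et al. [9]. The resulting semidefinite conditions are a symmetry-reduced form of those of Barnum, Saks, and Szegedy [3]; see [6, 4] for ordered search. Sections 3.1 and 3.2 adapt this framework to our problem.

### 3.1 Profiles and measurements

**Definition 2.** For unit vectors $\psi(s)$, $s\in G$, let $\hat\psi(w):=\frac1N\sum_s(-1)^{s\cdot w}\psi(s)$. The *profile* of this family is $p(w):=N\|\hat\psi(w)\|^2$, where $\|\cdot\|$ is the Hilbert space norm.

A profile satisfies $p\ge0$ and $\langle p\rangle=1$. It is unchanged by unitaries that do not depend on $s$. Every such $p$ is the profile of the *standard family*
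$$|p,s\rangle:=\frac1{\sqrt N}\sum_w(-1)^{s\cdot w}\sqrt{p(w)}\,|w\rangle.$$
The next lemma is a form of the optimality of the PGM for symmetric families [8].

**Lemma 3.** *Any measurement of a family with profile $p$ identifies a uniformly random $s$ with probability at most $\langle\sqrt p\rangle^2$. In particular, its error is at least $\frac12\|\sqrt p-1\|_2^2$. For the standard family, success probability $\langle\sqrt p\rangle^2$ is attainable for every $s$.*

*Proof.* Let $\{E_s\}$ be the measurement and put $\alpha_w:=\|\hat\psi(w)\|$. The triangle and Cauchy–Schwarz inequalities give
$$\|E_s^{1/2}\psi(s)\|^2\le\Big(\sum_w\alpha_w\Big)\sum_{w:\alpha_w>0}\frac{\|E_s^{1/2}\hat\psi(w)\|^2}{\alpha_w}.$$
The average of the right side over $s$ is $\frac1N(\sum_w\alpha_w)^2=\langle\sqrt p\rangle^2$. Next,
$$1-\langle\sqrt p\rangle^2\ge1-\langle\sqrt p\rangle=\tfrac12\|\sqrt p-1\|_2^2.$$
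Finally, the amplitude of $|s\rangle$ in $H|p,s\rangle$ is $\langle\sqrt p\rangle$. ∎

### 3.2 Exact algorithms by duality

For profiles $p,q$, write $p\to q$ if some real matrix $\rho\succeq0$ satisfies $\operatorname{diag}\rho=p$ and $\operatorname{diag}(U\rho U)=q$.

**Lemma 4.** *If $p\to q$, then a circuit with one query to $O_{f_s}$ maps $|p,s\rangle$ to $|q,s\rangle$ for all $s$.*

*Proof.* Write $\rho/N$ as the Gram matrix of vectors $v_w\in\mathbb R^N$. Controlled on $w$, prepare an ancilla in the direction of $v_w$. This turns $|p,s\rangle$ into $\sum_w(-1)^{s\cdot w}|w\rangle\otimes v_w$. Applying $HO_{f_s}H=Z_sUZ_s$ to the first register gives
$$\sum_w(-1)^{s\cdot w}|w\rangle\otimes v'_w,\qquad v'_w:=\sum_xU_{wx}v_x.$$
The vectors $v'_w$ do not depend on $s$ and have squared lengths $q(w)/N$. A second unitary controlled on $w$ returns the ancilla to $|0\rangle$. ∎

Taking $\rho=Ne_0e_0^{\mathsf T}$ shows that $Ne_0\to m$, and $|Ne_0,s\rangle=|0\rangle$. So any sequence $m=p_1\to\dots\to p_t=1$ gives an exact $t$-query algorithm on $2n$ qubits:

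> **Flatten$(p_1,\dots,p_t)$**
> 1. Prepare $|m,s\rangle$ with one query.
> 2. Apply Lemma 4 along the sequence to reach $|1,s\rangle=H|s\rangle$.
> 3. Apply $H$ and measure.

For $a,b\in\mathbb R^G$, write $a\prec b$ if $U[b]U-[a]\succeq0$. Equivalently,
$$\sum_xa(x)\,v(x)^2\le\sum_xb(x)\,(Uv)(x)^2\qquad\text{for all }v\in\mathbb R^G.\tag{1}$$
Adding the same constant to $a$ and $b$ preserves this relation.

**Lemma 5.** *Let $t\ge2$. If every chain $a_1\prec\dots\prec a_t$ with $\langle a_t\rangle=0$ satisfies $\langle ma_1\rangle\le0$, then $\mathrm{BHSP}_f$ has an exact $t$-query algorithm.*

*Proof.* Let $\rho_1,\dots,\rho_{t-1}$ range over real positive semidefinite matrices of trace $N$. The $t$-tuples
$$\big(\operatorname{diag}\rho_1-m,\ \ \operatorname{diag}\rho_2-\operatorname{diag}(U\rho_1U),\ \dots,\ 1-\operatorname{diag}(U\rho_{t-1}U)\big)$$
form a compact convex set. If it contains zero, we can run Flatten.

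Otherwise, strict separation gives vectors $a_1,\dots,a_t$ such that, for all choices of the $\rho_i$,
$$\langle a_t\rangle-\langle ma_1\rangle<\frac1N\sum_{i=1}^{t-1}\operatorname{Tr}\rho_i\big(U[a_{i+1}]U-[a_i]\big).$$
Each component of the tuple has mean zero, so we may add a separate constant to each $a_i$. Choose the constants so that $\langle a_t\rangle=0$ and each $U[a_{i+1}]U-[a_i]$ has smallest eigenvalue zero. The $a_i$ then form a chain, and the right side can be made zero. Hence $\langle ma_1\rangle>0$, contrary to the hypothesis. ∎

### 3.3 A rigidity lemma

If $a\prec b$, then taking diagonals gives $a\le Pb$. The next lemma shows that this can be nearly tight only when $b$ is nearly constant. It allows us to ignore a small set of frequencies, which matters because many entries of $m$ are tiny or zero.

**Lemma 6.** *Suppose that $\|Pm-1\|_1\le\frac1{20}$ and that $Y\subseteq G$ satisfies $P1_Y\ge\frac{19}{20}$. If $a\prec b$, then*
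$$\|b-\langle b\rangle\|_1\le3\,\langle1_Y(Pb-a)\rangle.$$

*Proof.* We may assume $\langle b\rangle=0$. Put $D:=[1_Y]$, $\zeta:=Pb-a\ge0$, and $\sigma:=\langle D\zeta\rangle$. The matrix $W:=UDU$ is an orthogonal projection with diagonal $\omega:=P1_Y$. So the symmetric matrix $Q_{xy}:=W_{xy}^2$ has row sums $\omega$ and diagonal $\omega^2$.

The matrix
$$UD\big(U[b]U-[a]\big)DU=W[b]W-U[Da]U$$
is positive semidefinite. Its diagonal $\zeta':=Qb-PDa$ is therefore nonnegative, and its mean is $\langle\omega b\rangle-\langle Da\rangle=\sigma$. Since $(Q-PDP)b=\zeta'-PD\zeta$, we get
$$\|(Q-PDP)b\|_1\le2\sigma.$$

Now decompose
$$b=(Q-PDP)b+(I-Q)b+P^2b-P(I-D)Pb.$$
The last three terms are bounded as follows.

- The absolute column sums of $I-Q$ are $(1-\omega)(1+2\omega)\le\frac3{20}$, so $\|(I-Q)b\|_1\le\frac3{20}\|b\|_1$.
- Property 4 and $\langle b\rangle=0$ give $\|P^2b\|_1\le\|Pm-1\|_1\|b\|_1\le\frac1{20}\|b\|_1$.
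- We have $\|P(I-D)Pb\|_1\le\langle(1-\omega)|b|\rangle\le\frac1{20}\|b\|_1$.

Thus $\|b\|_1\le2\sigma+\frac14\|b\|_1$, and the claim follows. ∎

## 4 Performance analysis

### 4.1 One query

In the lower bounds we defer all measurements to the end. Let $\Pi_\varnothing$ project onto control value $0$, and let $\Pi_x$ project onto control value $1$ and address $x$. The controlled oracle is
$$\bar O_s=\Pi_\varnothing+\sum_x\chi(x+s)\Pi_x.$$
We write $T_w:=\sum_x(-1)^{w\cdot x}\Pi_x$.

**Theorem 7.** *For every $f$, the profile of any algorithm after its first query is*
$$p_\lambda:=\lambda m+(1-\lambda)Ne_0$$
*for some $\lambda\in[0,1]$. Moreover,*
$$\|g\|_1\le\sqrt{1-\mathrm{err}_1(f)}\le\|g\|_1+N^{-1/2}.$$

*Proof.* The state $\phi$ before the query does not depend on $s$. For $\psi(s):=\bar O_s\phi$ we have
$$\hat\psi(w)=\delta_{w,0}\Pi_\varnothing\phi+N^{-1/2}g(w)T_w\phi.$$
The two terms are orthogonal, and $\|T_w\phi\|^2=1-\|\Pi_\varnothing\phi\|^2=:\lambda$. This gives the profile.

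Since $\langle\sqrt{p_\lambda}\rangle\le\|g\|_1+N^{-1/2}$, Lemma 3 gives the upper bound. Measuring $|m,s\rangle$ gives the lower bound; this is the one-query algorithm of [5]. ∎

*Proof of Theorem 1(a).* Each $g(w)$ is a normalized sum of $N$ independent signs. By the central limit theorem and uniform integrability, $\mathbb E\|g\|_1\to\sqrt{2/\pi}$. The function $\chi\mapsto\|H\chi\|_1$ is convex and $N^{-1/2}$-Lipschitz, so Talagrand's inequality gives $\|g\|_1\to\sqrt{2/\pi}$ in probability. Theorem 7 and bounded convergence finish the proof. ∎

### 4.2 Three queries

We treat three queries before two because the argument is shorter. Fix $K:=10^6$ and $\delta:=10^{-20}$; we do not optimize constants. From now on,
$$Y:=\{x: m(x)\ge\delta\}.$$

**Definition 8.** The function $f$ is *spread* if
$$\langle1-1_Y\rangle\le\frac1{40K},\qquad\langle m1_{\{m>K\}}\rangle\le\frac1{40},\qquad\|Pm-1\|_1\le\frac{\delta}{5K}.$$

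For a spread function and any $y$, the first two conditions give
$$\sum_{x\in Y:\ m(x+y)\le K}P_{xy}\ \ge\ 1-\frac1{40}-K\cdot\frac1{40K}=\frac{19}{20}.\tag{2}$$
Hence Lemma 6 applies to $Y$. It also applies with $G$ in place of $Y$.

**Theorem 9.** *If $f$ is spread, then $\mathrm{BHSP}_f$ has an exact three-query algorithm.*

*Proof.* Let $a\prec b\prec c$ with $\langle c\rangle=0$. Put
$$\beta:=\langle Pc-b\rangle=-\langle b\rangle,\qquad\sigma:=\langle1_Y(Pb-a)\rangle.$$
Both are means of nonnegative vectors. Lemma 6 for the set $G$ gives $\|c\|_1\le3\beta$. It follows that $\|b\|_1\le4\beta$ and $\|1_Ya\|_1\le4\beta+\sigma$.

The main step is a pointwise bound on the middle vector. Choose $y$ with $|b(y)|=\|b\|_\infty$. Let $u$ be the restriction of $Ue_y$ to the set summed over in (2), and put $v:=Uu$ and $\alpha:=|u|_2^2\ge\frac{19}{20}$. Then $v(y)=\alpha$ and $\sum_{x\ne y}v(x)^2=\alpha-\alpha^2$, so
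$$|v^{\mathsf T}[b]v|\ge(2\alpha^2-\alpha)\|b\|_\infty\ge\tfrac45\|b\|_\infty.$$
On the other hand, (1) gives
$$u^{\mathsf T}[a]u\le v^{\mathsf T}[b]v\le u^{\mathsf T}[c]u.$$
The vector $u$ is supported on $Y$ and satisfies $u^2\le K/N$. So both outer terms have absolute value at most $4K(\beta+\sigma)$, and $\|b\|_\infty\le5K(\beta+\sigma)$.

Finally, since $m\ge\delta1_Y$,
$$\langle ma\rangle=\langle(Pm)b\rangle-\langle m(Pb-a)\rangle\le-\beta+\|Pm-1\|_1\|b\|_\infty-\delta\sigma\le0.$$
Lemma 5 now applies. ∎

**Proposition 10.** *A uniformly random function is spread except with probability $\exp(-\Omega(N))$. There is also an absolute $d_0>0$ such that, for large $n$, every function within distance $d_0$ of a bent function is spread.*

The proof is in Appendix A. By the second statement, a bent function keeps an exact three-query algorithm after an arbitrary known modification of a small constant fraction of its truth table.

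*Proof of Theorem 1(c).* Theorem 9 and Proposition 10 give the upper bound. For the lower bound, fix $v\ne0$. With probability $2^{-N/2}$ we have $f(x+v)=f(x)$ for all $x$. Every algorithm then errs with probability at least $1/2$ on one of the shifts $0$ and $v$. ∎

### 4.3 Two queries

Theorem 1(b) is the combination of the following two results.

**Theorem 11.** *Except with probability $\exp(-\Omega(N^{2/3}))$ over $f$, $\mathrm{BHSP}_f$ has an exact two-query algorithm.*

**Theorem 12.** *For large $n$, at least an $\exp(-O(N^{2/3}))$ fraction of functions satisfy $\mathrm{err}_2(f)\ge\frac14N^{-2/3}$.*

The exponent comes from balancing two costs. Prescribing $f$ on a subspace of index $\ell$ has probability $2^{-N/\ell}$, and it can limit how far one query can spread a peak of the profile. A peak that is too large to spread needs $|g(w)|$ of order $\ell$, which costs a further factor $\exp(-O(\ell^2))$. The costs match at $\ell=N^{1/3}$. Appendix C makes this obstruction precise, and Appendix B proves the matching upper bound.

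## 5 Conclusions

The table compares expected errors for a uniformly random function.

| Queries | Upper bound from [5] | Optimal value | Functions solved exactly |
|---|---|---|---|
| $1$ | $1-2/\pi+o(1)$ | $1-2/\pi+o(1)$ | bent functions [16, 5] |
| $2$ | $O(1/N)$ | $\exp(-\Theta(N^{2/3}))$ | all but an $\exp(-\Theta(N^{2/3}))$ fraction |
| $\ge3$ | $O(1/N)$ | $\exp(-\Theta(N))$ | all but an $\exp(-\Theta(N))$ fraction |

The unitaries in our algorithms are obtained from a semidefinite program that depends on the whole truth table, and we make no claim about gate complexity. Several questions remain.

1. Can two *parallel* queries, applied to an entangled state, be exact for most functions?
2. Do $N^{-2/3}\log\mathrm{exc}_2$ and $N^{-1}\log\mathrm{exc}_3$ converge, and to what limits?
3. What is the two-query exponent over a cyclic group of prime order, where the subgroup used in Appendix C is unavailable?

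## Appendix A. Random functions are spread

We first describe a class that contains half of all functions, and then enlarge it by concentration.

**Definition 13.** The function $f$ is *typical* if:

- (T1) $\|g\|_\infty\le2\sqrt n$ and $\langle g^4\rangle\le30$.
- (T2) $|g(x)|<2\sqrt\delta$ for at most a $1/(80K)$ fraction of the points $x$.
- (T3) For every $y\ne0$, both $(Pm)(y)-1$ and $N^{-1/2}(Ug^3)(y)$ have absolute value at most $N^{-1/8}$.

Bent functions are typical, since for them $m=1$ and $Ug^3=Ug=\sqrt Ne_0$.

**Lemma 14.** *For large $n$ and $d\ge2/\sqrt N$, a random function is within distance $d$ of a typical function except with probability at most $e^{-d^2N/2}$.*

*Proof.* We show first that at least half of all functions are typical.

Hoeffding's inequality gives $\Pr(\|g\|_\infty>2\sqrt n)\le2Ne^{-2n}$. Also $\mathbb E\langle g^4\rangle\le3$. So (T1) fails with probability at most $0.1+o(1)$.

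By the central limit theorem, $\Pr(|g(x)|<2\sqrt\delta)\le2\sqrt\delta$ for large $n$. By Markov's inequality, (T2) fails with probability at most $160K\sqrt\delta<0.1$.

For (T3), let $r(v):=\frac1N\sum_x\chi(x)\chi(x+v)$. Then
$$m(y)=\sum_v(-1)^{v\cdot y}r(v),\qquad(Pm)(y)=\sum_v(-1)^{v\cdot y}r(v)^2.$$
We have $r(0)=1$, and for $v\ne0$, $r(v)$ is the average of $N/2$ independent signs. Therefore
$$\mathbb E\|Pm-1\|_2^2=\sum_{v\ne0}\mathbb E\,r(v)^4\le\frac{12}N.\tag{3}$$
Since $U$ is orthogonal, we also have $\mathbb E\|N^{-1/2}Ug^3\|_2^2=\mathbb E\langle g^6\rangle/N\le15/N$.

The distribution of $f$ is invariant under invertible linear changes of variables. Thus the distribution of each quantity in (T3) is the same for all $y\ne0$, and its second moment is at most $15/(N-1)$. Each quantity is a polynomial of degree at most $4$ in $\chi$, so its fourth moment is $O(N^{-2})$. It exceeds $N^{-1/8}$ in absolute value with probability $O(N^{-3/2})$. By a union bound, (T3) fails with probability $o(1)$.

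Now let $\Phi$ be the least number of values of $f$ that must be changed to make it typical. Since $\Pr(\Phi=0)\ge1/2$, the lower tail of the bounded differences inequality gives $\mathbb E\Phi\le\sqrt N\le dN/2$. The upper tail gives $\Pr(\Phi>dN)\le e^{-d^2N/2}$. ∎

We use the subscript $0$ for the objects associated with a typical function $f_0$; here it does not denote a shift. If $f$ is within distance $d$ of $f_0$, then Parseval's identity and Cauchy–Schwarz give
$$\|g-g_0\|_2\le2\sqrt d,\qquad\|m-m_0\|_1\le4\sqrt d.\tag{4}$$

**Lemma 15.** *There is an absolute $d_0>0$ such that, for large $n$, every function within distance $d_0$ of a typical function is spread.*

*Proof.* Let $f$ be within distance $d$ of a typical $f_0$. If $x\notin Y$, then $|g_0(x)|<2\sqrt\delta$ or $|g(x)-g_0(x)|>\sqrt\delta$. Hence
$$\langle1-1_Y\rangle\le\frac1{80K}+\frac{4d}\delta.$$
The set $\{m>K\}$ has density at most $1/K$, and $m\le2g_0^2+2(g-g_0)^2$. By Cauchy–Schwarz,
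$$\langle m1_{\{m>K\}}\rangle\le2\sqrt{30/K}+8d<0.011+8d.$$
Finally, $Pm$ is the normalized convolution of $m$ with itself, and $(P_0m_0)(0)=\langle g_0^4\rangle\le30$. Thus
$$\|Pm-1\|_1\le2\|m-m_0\|_1+\|P_0m_0-1\|_1\le8\sqrt d+N^{-1/8}+30/N.$$
All three bounds meet Definition 8 when $d$ is a small enough constant and $n$ is large. ∎

Lemmas 14 and 15 prove Proposition 10.

**Remark.** The two-query PGM algorithm of [5] has success probability $\langle\sqrt{Pm}\rangle^2$. This equals one only if $Pm=1$, which forces $r(v)=0$ for all $v\neq0$ and hence makes $f$ bent. Its error is the variance of $\sqrt{Pm}$, which is at most $\|Pm-1\|_2^2$ and so has mean at most $12/N$ by (3). By Lemma 3 the error is at least $(\sqrt{\langle g^4\rangle}-1)^2/(2N)$. Hölder's inequality gives $\langle g^4\rangle\ge\|g\|_1^{-2}$, which tends to $\pi/2$ in probability. The expected error of that algorithm is therefore $\Theta(1/N)$.

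## Appendix B. Two exact queries for random functions

### B.1 Strategy

In this appendix we prove Theorem 11. Put
$$k:=N^{1/3},\qquad L:=16n,\qquad h:=\min(m,L).$$
We show that an exact two-query algorithm exists whenever $n$ is large and the following conditions hold.

- (C1) $f$ is within distance $N^{-1/6}$ of a typical function.
- (C2) $|m-h|_1\le10^{-4}\delta k^2$.
- (C3) Every $u\in\mathbb R^G$ satisfies $|u|_2\le4|Uu|_1/\sqrt N+|u|_1/\sqrt k$.

By Lemma 15, (C1) implies that $f$ is spread. We use (C1) to flatten the bounded part $h$ approximately, and (C2) and (C3) to control the peaks $m-h$. Lemma 6 then absorbs both errors. All $o(1)$ terms below are uniform over functions satisfying these conditions.

### B.2 Probability of the conditions

**Lemma 16.** *Each of (C1)–(C3) fails with probability at most $\exp(-\Omega(k^2))$.*

*Proof.* For (C1), apply Lemma 14 with $d=N^{-1/6}$.

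For (C2), let $\Phi(\chi)$ be the Euclidean distance from $H\chi$ to the cube $[-2\sqrt n,2\sqrt n]^G$. This function is convex and $1$-Lipschitz. On sign vectors it is at most $\sqrt N$, and it is nonzero with probability at most $2Ne^{-2n}$. Hence $\mathbb E\Phi=o(1)$. If $m(x)>L$, then $|g(x)|\le2(|g(x)|-2\sqrt n)$, so $|m-h|_1\le4\Phi^2$. Talagrand's inequality gives the claim.

For (C3), we use convex concentration for a randomized Hadamard transform, as in Ailon and Liberty [2]. The inequality is trivial when $|u|_1>\sqrt k\,|u|_2$. So it suffices to prove $|Uu|_1\ge\sqrt N/4$ on
$$\mathcal S:=\{u:\ |u|_2=1,\ |u|_1\le\sqrt k\}.$$

Fix $u\in\mathcal S$. The function $\chi\mapsto|Uu|_1=|H[Hu]\chi|_1$ is convex, with Lipschitz constant at most
$$\sqrt N\,\|Hu\|_\infty\le|u|_1\le\sqrt k.$$
Each coordinate $X$ of $Uu$ is a weighted sum of independent signs, with $\mathbb EX^2=1/N$ and $\mathbb EX^4\le3/N^2$. Hölder's inequality gives $\mathbb E|X|\ge1/\sqrt{3N}$, so $\mathbb E|Uu|_1\ge\sqrt{N/3}$. By Talagrand's inequality,
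$$\Pr\big(|Uu|_1<\sqrt N/2\big)\le\exp(-\Omega(N/k))=\exp(-\Omega(k^2)).$$

Now round each coordinate of $u\in\mathcal S$ toward zero to a multiple of $1/(64\sqrt k)$. The squared Euclidean error is at most $|u|_1/(64\sqrt k)\le1/64$. There are at most $(2N+1)^{64k}=\exp(O(kn))$ possible outcomes. For each outcome, choose one vector of $\mathcal S$ that rounds to it.

Since $kn=o(k^2)$, all chosen vectors $u'$ satisfy $|Uu'|_1\ge\sqrt N/2$ except with probability $\exp(-\Omega(k^2))$. Every $u\in\mathcal S$ has $|u-u'|_2\le1/4$ for some chosen $u'$. Then $|Uu|_1\ge\sqrt N/2-\sqrt N/4$, as required. ∎

### B.3 Flattening the bounded part

The diagonal matrix $[h]$ almost works, but it sends too much weight to frequency $0$. A rank-one correction removes the excess.

**Lemma 17.** *Under (C1) and for large $n$, there is a real matrix $\rho\succeq\frac\delta{31}[1_Y]$ such that $p:=\operatorname{diag}\rho$ and $q:=\operatorname{diag}(U\rho U)$ satisfy*
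$$p\le h,\qquad|h-p|_1\le L,\qquad\|q-1\|_\infty=o(1).$$

*Proof.* Let $\kappa:=\langle hm\rangle$. Since $hm\ge2m-1$ entrywise, $\kappa\ge1$. Define
$$\rho:=[h]-\Big(1-\frac1\kappa\Big)\frac{(hg)(hg)^{\mathsf T}}{N\kappa}.$$
Cauchy–Schwarz gives $(hg)(hg)^{\mathsf T}\preceq N\kappa[h]$. Hence $\rho\succeq[h]/\kappa\succeq(\delta/\kappa)[1_Y]$. Clearly $p\le h$, and $|h-p|_1\le\langle h^2m\rangle/\kappa\le L$.

With $R:=N^{-1/2}U(hg)$ we have
$$q=Ph-\Big(1-\frac1\kappa\Big)\frac{R^2}\kappa.$$
Since $(Ph)(0)=R(0)=\kappa$, this gives $q(0)=1$.

For the other coordinates, compare with a typical $f_0$ within distance $d:=N^{-1/6}$, and put $R_0:=N^{-1/2}U_0g_0^3$. Because $m_0\le L$, we have the entrywise bounds
$$|h-m_0|\le|m-m_0|,\qquad|h-m_0|\le2\sqrt L\,|g-g_0|,$$
$$|hg-g_0^3|\le h|g-g_0|+|h-m_0||g_0|\le3L|g-g_0|.$$
The vector $Ph$ is the normalized convolution of $m$ with $h$, and $R$ is that of $g$ with $hg$. Using (4) and $\|g_0^3\|_2\le L$, we obtain
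$$\|Ph-P_0m_0\|_\infty\le L\|m-m_0\|_1+L\|h-m_0\|_1\le8L\sqrt d,$$
$$\|R-R_0\|_\infty\le\|hg-g_0^3\|_2+\|g_0^3\|_2\|g-g_0\|_2\le8L\sqrt d.$$
Both bounds are $o(1)$. By (T3), $q(y)=1+o(1)$ uniformly over $y\ne0$. By (T1), $\kappa=(Ph)(0)\le30+o(1)\le31$. ∎

### B.4 Controlling the peaks

The next step turns an uncertainty principle into a representation with small coefficients, in the spirit of Lyubarskii and Vershynin [12]. Here the representation must also avoid the frequencies outside $Y$.

**Lemma 18.** *Under (C1)–(C3) and for large $n$, for every $x\in G$ there is a vector $v$ such that $v-e_x$ is supported on $Y$ and*
$$\|v-e_x\|_\infty\le3/k,\qquad\|Uv\|_\infty\le3/k.$$

*Proof.* Take any $z\in\mathbb R^G$ and put $u:=Uz$. The complement of $Y$ has at most $N/64$ points, so
$$|z|_1\le|1_Yz|_1+\tfrac18\sqrt N\,|z|_2.$$
Substituting this into (C3), with $Uu=z$ and $|z|_2=|u|_2$, gives
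$$|u|_2\le\frac8{\sqrt N}|1_Yz|_1+\frac2{\sqrt k}|u|_1.$$

Split $g$ into its truncation to $[-\sqrt L,\sqrt L]$ and a remainder. By (C2), the remainder has squared Euclidean norm at most $|m-h|_1\le k^2$. Since $z(x)=N^{-1/2}\sum_yg(x+y)u(y)$ and $N=k^3$, for large $n$ we get
$$\begin{aligned}|z(x)|&\le\sqrt{L/N}\,|u|_1+k^{-1/2}|u|_2\\&\le\Big(\frac{\sqrt L}{k^{3/2}}+\frac2k\Big)|u|_1+\frac8{k^2}|1_Yz|_1\ \le\ \frac3k\big(|1_Yz|_1+|Uz|_1\big).\end{aligned}$$

Thus the linear functional $(1_Yz,Uz)\mapsto z(x)$ has norm at most $3/k$ with respect to $|\cdot|_1$. By the Hahn–Banach theorem it extends to $\mathbb R^G\oplus\mathbb R^G$ with the same bound. This gives vectors $\xi,\eta$ with $\|\xi\|_\infty,\|\eta\|_\infty\le3/k$ and $e_x=1_Y\xi+U\eta$. Take $v:=U\eta$. ∎

### B.5 Proof of Theorem 11

By Lemma 16 we may assume (C1)–(C3). Let $a\prec b$ with $\langle b\rangle=0$, and put $\sigma:=\langle1_Y(Pb-a)\rangle\ge0$. Lemma 6 gives $\|b\|_1\le3\sigma$, and hence $\|1_Ya\|_1\le4\sigma$.

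Fix $x$ and substitute the vector $v$ of Lemma 18 into (1). This yields
$$a(x)v(x)^2\le\frac9{k^2}\,N\big(\|b\|_1+\|1_Ya\|_1\big)\le63k\sigma.$$
For large $n$ we have $v(x)\ge1/2$, so
$$a(x)\le252k\sigma\qquad\text{for all }x\in G.\tag{5}$$

Take $\rho,p,q$ from Lemma 17. The matrix $U[b]U-[a]$ is positive semidefinite with diagonal $Pb-a$, so
$$\langle qb\rangle-\langle pa\rangle=\frac1N\operatorname{Tr}\rho\big(U[b]U-[a]\big)\ge\frac\delta{31}\sigma.$$
Also $\langle qb\rangle=\langle(q-1)b\rangle\le o(1)\,\sigma$. Finally, $m-p\ge0$, so (5) and (C2) give
$$\langle(m-p)a\rangle\le252k\sigma\cdot\frac{10^{-4}\delta k^2+L}N=\big(0.0252\,\delta+o(1)\big)\sigma.$$
Combining these estimates, for large $n$,
$$\langle ma\rangle\le\Big(0.0252\,\delta-\frac\delta{31}+o(1)\Big)\sigma\le0.$$
Lemma 5 with $t=2$ completes the proof. ∎

## Appendix C. Converse for two queries

In this appendix we prove Theorem 12.

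### C.1 A constraint on consecutive profiles

**Lemma 19.** *Suppose that $\chi$ agrees on a subspace $V$ with a function $J(x)=\sum_uc_u(-1)^{u\cdot x}$, and let $\Gamma:=V^\perp$. If $p$ and $q$ are the profiles of an algorithm before and after a query, then for every $w$,*
$$\sqrt{p(w)}-\sum_{\gamma\in\Gamma\setminus\{0\}}\sqrt{p(w+\gamma)}\ \le\ \Big(1+\sum_u|c_u|\Big)\max_{w'}\sum_{\gamma\in\Gamma}\sqrt{q(w'+\gamma)}.\tag{6}$$

*Proof.* Let $\phi(s)$ and $\psi(s)$ be the states before and after the query. Since $\bar O_s^2=I$, we have $\phi(s)=\bar O_s\psi(s)$. Note that
$$\sum_{\gamma\in\Gamma}(-1)^{\gamma\cdot s}T_\gamma=|\Gamma|\sum_{x\in s+V}\Pi_x,$$
and that $\chi(x+s)=J(x+s)$ for $x\in s+V$. Therefore
$$\sum_\gamma(-1)^{\gamma\cdot s}(\Pi_\varnothing+T_\gamma)\phi(s)=\sum_\gamma(-1)^{\gamma\cdot s}\Pi_\varnothing\psi(s)+\sum_{\gamma,u}c_u(-1)^{(\gamma+u)\cdot s}T_{\gamma+u}\psi(s).$$
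Taking the Fourier coefficient at $w$ gives
$$\sum_\gamma(\Pi_\varnothing+T_\gamma)\hat\phi(w+\gamma)=\sum_\gamma\Pi_\varnothing\hat\psi(w+\gamma)+\sum_{\gamma,u}c_uT_{\gamma+u}\hat\psi(w+u+\gamma).$$
Each $\Pi_\varnothing+T_\gamma$ is unitary, and $\Pi_\varnothing$ and $T_{\gamma+u}$ are contractions. Applying the triangle inequality on both sides gives (6). ∎

### C.2 A family of exceptional functions

Let $i:=\lfloor n/3\rfloor$ and $\ell:=2^i$. Choose the integer $j$ so that $\theta:=2^{1-j}$ satisfies
$$40\ell\le\theta\sqrt N<80\ell.$$
For large $n$ we have $1\le j\le n-i$. Let $V:=\{x:x_1=\dots=x_i=0\}$, so that $\Gamma=V^\perp$ has $\ell$ elements. Define
$$J(x):=\begin{cases}-1&\text{if }x_{i+1}=\dots=x_{i+j}=0,\\ \phantom-1&\text{otherwise.}\end{cases}$$
The indicator of a subspace is an average of characters, so $\sum_u|c_u|\le3$. Let $w_*\in G$ have a single $1$, in position $i+1$. Note that $w_*\notin\Gamma$.

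Let $\nu$ be the following product distribution on sign vectors. On $V$, set $\chi=J$. Outside $V$, let $\chi(x)$ have mean $-\theta(-1)^{w_*\cdot x}$.

Under $\nu$, the expected average of $\chi(x)(-1)^{w_*\cdot x}$ is $-\theta$ on every coset of $V$, including $V$ itself. The expected average of $\chi$ is $1-\theta$ on $V$ and zero on the other cosets. Thus for $\gamma\in\Gamma$,
$$\mathbb E_\nu\,g(w_*+\gamma)=-\theta\sqrt N\,\delta_{\gamma,0},\qquad\mathbb E_\nu\,g(\gamma)=(1-\theta)\sqrt N/\ell.$$

Let $\mathcal E$ be the set of functions for which $\chi=J$ on $V$ and
$$\sum_{w\in\Gamma\cup(w_*+\Gamma)}|g(w)-\mathbb E_\nu\,g(w)|\le8\ell.$$
Each $g(w)$ has variance at most $1$ under $\nu$, so Markov's inequality gives $\nu(\mathcal E)\ge3/4$.

The density of $\nu$ with respect to the uniform distribution has second moment $2^{N/\ell}(1+\theta^2)^{N-N/\ell}$. By Cauchy–Schwarz, the uniform probability of $\mathcal E$ is at least
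$$\frac9{16}\,2^{-N/\ell}e^{-\theta^2N}\ \ge\ \frac9{16}\,2^{-N/\ell}e^{-6400\ell^2}=\exp(-O(N^{2/3})).$$

### C.3 Proof of Theorem 12

Fix $f\in\mathcal E$ and any two-query algorithm. By Theorem 7, its profile before the second query is $p_\lambda$ for some $\lambda$. We claim that the left side of (6) is at least $8\ell$ for a suitable $w$.

- If $\lambda\ge1/16$, take $w=w_*$. The left side is at least $\frac14(\theta\sqrt N-8\ell)\ge8\ell$.
- If $\lambda<1/16$, take $w=0$. The left side is at least $\sqrt{15N/16}-\frac14(\sqrt N+8\ell)$, which exceeds $8\ell$ for large $n$.

By Lemma 19, the final profile $q$ satisfies $\sum\sqrt q\ge2\ell$ on some coset of $\Gamma$. This coset has $\ell$ elements, so Cauchy–Schwarz gives $\sum(\sqrt q-1)^2\ge\ell$ on it. By Lemma 3 the error is at least
$$\frac\ell{2N}\ge\frac14N^{-2/3}.$$
Together with the bound on the probability of $\mathcal E$, this proves the theorem. ∎
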